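# A Short Regret Analysis of Spectral Reinforcement Learning in Rich-Observation MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a rich-observation Markov decision process (ROMDP), many observations are emitted by a few hidden states. The SL-UCRL algorithm of Azizzadenesheli, Lazaric and Anandkumar clusters the observations with a tensor method and plans optimistically on the clusters. We give a short, self-contained proof of their regret theorem, using a single concentration inequality. The tensor step is handled by one identity between two orthogonal decompositions. The planning step is handled by minimizing the optimistic value over each hidden state, which avoids concentration on the learned clusters. For long horizons, the proof also replaces the diameters of the clustered MDPs by the diameter of the hidden MDP.

## 1. Introduction

A reinforcement learning agent pays for its ignorance of the environment through its regret, the reward it loses relative to an optimal policy. Generic regret bounds grow with the number of observations. When many observations stand for the same hidden state, the agent can hope to discover this and pool their samples.

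Azizzadenesheli, Lazaric and Anandkumar (2016), henceforth ALA, designed SL-UCRL for this purpose. Their main theorem (Theorem 5 in the arXiv version) charges each epoch according to the size and diameter of the clustered MDP then in use. The proof combines concentration and estimation theorems for POMDPs, the analysis of the robust tensor power method, a matrix Freedman inequality, and steps imported from the analysis of UCRL2.

**Contributions.** We prove the theorem from Azuma's inequality in Euclidean space and textbook facts about matrices and MDPs. No lemma of ALA and no existing regret bound is used. There are two main simplifications.

First, contracting the difference of two orthogonal tensor decompositions with one vector from each gives the estimation error directly (Eq. 9). No iteration or deflation has to be analyzed.

Second, we never show that the clustered MDP lies in the confidence set. The minimum of the optimistic value over each hidden state satisfies a Bellman inequality in the hidden MDP (Eq. 11), and the remainder has only a second-order effect. The proof therefore works with one fixed partition and one fixed diameter. It also avoids a gap in the original argument, described in Section 4.

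**Related work.** The use of optimism, span bounds, telescoping and doubling epochs is due to Jaksch et al. (2010). Splitting an estimated value function into a main part and a lower-order correction is in the spirit of Azar et al. (2017). Reducing Markov chain concentration to martingale concentration through the Poisson equation is classical; see Glynn and Ormoneit (2002).

The multi-view construction comes from Anandkumar et al. (2014), and our treatment of whitening comes from Anandkumar et al. (2012) and Hsu and Kakade (2013). Auddy and Yuan (2020) compare orthogonal decompositions independently of the solver and obtain dimension-free bounds. We need only a cruder bound, which is much easier to prove.

Du et al. (2019), Jedra et al. (2022) and van Vuren et al. (2025) study other algorithms for episodic versions of the model. The last of these also separates hidden-transition errors from emission errors, after the hidden states have been recovered exactly.

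## 2. Rich Observation MDPs

Let $\mathcal X,\mathcal Y,\mathcal A$ be the sets of hidden states, observations and actions, of sizes $X,Y,A$. State $x$ emits $y$ with probability $O(y|x)$, and each $y$ has positive probability under exactly one state $x_y$. Action $a$ yields a reward in $[0,1]$ with mean $\bar r(x,a)$ and a next state drawn from $T(\cdot|x,a)$. The observations thus form an MDP with kernel
$$p(y'|y,a)=T(x_{y'}|x_y,a)\,O(y'|x_{y'}).$$
The regret is $\mathrm{Reg}_N=N\rho^*-\sum_{t\le N}r_t$, where $\rho^*$ is the optimal average reward. Throughout, $0<\delta\le1/2$ and $\Lambda=\log(2YAN/\delta)$.

A partition $\mathcal S$ of $\mathcal Y$ is *valid* if the observations in each cell share a hidden state. We regard $\mathcal X$ and $\mathcal Y$ as the coarsest and finest valid partitions. A valid partition defines an MDP on its cells. Its diameter $D_{\mathcal S}$ is the largest optimal expected travel time between cells, taken to be at least 1. We have $D_{\mathcal X}\le D_{\mathcal S}$, because reaching a cell means reaching its hidden state, and randomization does not shorten optimal travel times.

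Write $qf=\sum_yq(y)f(y)$, $\mathrm{sp}(f)=\max f-\min f$, and $\|q\|_{\mathcal S}=\sum_{s\in\mathcal S}|q(s)|$. This norm can only decrease when $\mathcal S$ is coarsened. If $q,q'$ are distributions and $f$ is constant on the cells of $\mathcal S$, then
$$(q-q')f\le\tfrac12\|q-q'\|_{\mathcal S}\,\mathrm{sp}(f).\tag{1}$$

Our concentration tool is the following (Pinelis, 1994, Theorem 3.5). If $\zeta_1,\dots,\zeta_n$ are martingale differences in a Euclidean space with $\|\zeta_j\|\le b$, then with probability at least $1-\eta$,
$$\Big\|\sum_{j\le n}\zeta_j\Big\|\le b\sqrt{2n\log(2/\eta)}.\tag{2}$$

## 3. Learning ROMDP

We make the two assumptions of ALA.

**Assumption 1.** For every policy $\pi:\mathcal Y\to\mathcal A$, the induced chain $T_\pi$ on hidden states is ergodic (irreducible and aperiodic).

**Assumption 2.** For every action $a$, the matrix $T(\cdot|\cdot,a)$ is invertible.

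Let $\omega_\pi$ be the stationary law of $T_\pi$, and set
$$\tau=6+\max_{\pi,x}\sum_{j\ge0}\|T_\pi^j(x,\cdot)-\omega_\pi\|_1,\qquad \mu=\min_{\pi,y}\omega_\pi(x_y)O(y|x_y).$$
Then $\tau<\infty$ and $0<\mu\le1/Y$, and $O(y|x_y)\ge\mu$ for all $y$.

**Multi-view model and exact recovery.** Fix a valid partition, a policy constant on its cells, and an action $l$ that the policy uses. Let $e_1,e_2,e_3$ be the one-hot vectors of three consecutive cells of the stationary process, conditioned on the middle action being $l$. Put $K_{ij}=\mathbb E[e_i\otimes e_j]$.

Suppose the middle hidden state takes $J$ values $x$, with probabilities $\omega_x>0$. Given $x$, the three views are independent. Let $V_i$ have columns $\mathbb E[e_i|x]$, so that $K_{ij}=V_i\,\mathrm{diag}(\omega)V_j^\top$ for $i\ne j$. The column $v_x$ of $V_2$ is supported on cells of $x$. Hence $V_2$ has rank $J$. By Assumption 2, so do $V_3$ and $K_{23}$. Define
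$$M_2=\sum_x\omega_xv_x^{\otimes2},\qquad M_3=\sum_x\omega_xv_x^{\otimes3}.$$

If $K_{13}$ also has rank $J$, then so does $V_1$. In that case $G_1=K_{23}K_{13}^\dagger$ and $G_3=K_{21}K_{31}^\dagger$ equal $V_2V_1^\dagger$ and $V_2V_3^\dagger$. Thus $G_1V_1=G_3V_3=V_2$, and
$$M_2=\mathbb E[G_1e_1\otimes G_3e_3],\qquad M_3=\mathbb E[G_1e_1\otimes G_3e_3\otimes e_2].\tag{3}$$

The assumptions do not force $V_1$ to have rank $J$: two hidden states might be entered with equal probability from everywhere under the policy. The symmetrized second moment then cannot be whitened in dimension $J$. ALA do not discuss this case, and we let the procedure return nothing in it.

Let $\sigma\in(0,1]$ be the smallest positive number among the stationary action probabilities and the singular values of $K_{13}$, $K_{23}$ and $M_2$, over the finitely many choices of partition, policy and action.

**Spectral learning.** As in ALA, the procedure has two problem-dependent parameters, a threshold constant $C$ and a minimum sample size $N_0$.

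> **Algorithm 1.** Given the cell trajectory of one epoch, do the following for each action $l$.
>
> 1. Let $n$ be the number of consecutive triples with middle action $l$. Skip $l$ if $n<N_0$. Otherwise form their empirical moments.
> 2. Let $\hat J$ be the number of singular values of $\hat K_{23}$ above $n^{-1/4}$. Use the same cutoff in pseudoinverses, and skip $l$ if it gives $\hat K_{13}$ a rank other than $\hat J$.
> 3. Form $\hat M_2,\hat M_3$ from the empirical version of (3), and symmetrize them.
> 4. Let $\hat W=E\Sigma^{-1/2}$, where $(\Sigma,E)$ are the top $\hat J$ eigenpairs of $\hat M_2$. Skip $l$ unless these eigenvalues are positive.
> 5. Decompose $\hat H=\hat M_3(\hat W,\hat W,\hat W)$: take a tensor $\sum_{i\le\hat J}\hat\lambda_i\hat\theta_i^{\otimes3}$, with orthonormal $\hat\theta_i$, nearest to $\hat H$ in Frobenius norm.
> 6. Put $\hat v_i=\hat M_2\hat W\hat\lambda_i\hat\theta_i$. For each $i$, merge the cells $s$ with $\hat v_i(s)\ge C\sqrt{\Lambda/n}$.

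ALA allow any cutoff $gn^{-\gamma}$ with $g>0$ and $0<\gamma<1/2$; another choice changes only the required $N_0$. Step 5 may also be carried out by the robust tensor power method (see the end of Appendix A).

Consider a run of $N$ steps divided into epochs. Each epoch has a partition and a policy on its cells, both chosen from the past.

**Lemma 1.** *There is a universal constant $c$ with the following property. If $C\ge(\tau/\sigma)^c$ and $N_0\ge(\tau\Lambda/\sigma)^c$, then with probability at least $1-\delta/4$, every vector $\hat v_i$ computed from a valid partition satisfies*
$$\|\hat v_i-v_x\|_2<C\sqrt{\Lambda/n}\quad\text{for some }x.$$

Since $v_x$ vanishes outside $x$, step 6 then merges only cells of one hidden state. Induction over epochs gives the following.

**Corollary 2.** *On the same event, all partitions obtained from $\mathcal Y$ by successive calls to Algorithm 1 are valid.*

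## 4. RL in ROMDP

Epoch $k$ starts at time $t_k$ and uses a partition $\mathcal S_k$ with $S_k$ cells, where $t_1=1$ and $\mathcal S_1=\mathcal Y$.

ALA estimate the parameters of a cell $s$ along one nested sequence of its ancestors. Equivalently, choose any $y\in s$. The *samples of $(y,a)$* are the times $t$ at which $a_t=a$ and $y_t$ lies in the cell that contains $y$ at time $t$. Those before $t_k$ give an empirical reward $\hat r(s,a)$ and an empirical law $\hat p(\cdot|s,a)$ of the next observation. Let $N_k(s,a)$ be their number. If there are none, set $N_k(s,a)=1$, $\hat r=0$, and choose $\hat p$ arbitrarily.

The confidence radii are
$$d_r=\sqrt{\frac{28\log(2YAt_k/\delta)}{N_k(s,a)}},\qquad d_p=\sqrt{\frac{28S_k\log(2At_k/\delta)}{N_k(s,a)}}.$$
With $q$ ranging over distributions, the optimistic Bellman operator is
$$\mathcal L_kh(s)=\max_a\Big\{\min(1,\hat r+d_r)+\max_{\|q-\hat p\|_{\mathcal S_k}\le d_p}qh\Big\}.$$

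> **Algorithm 2 (SL-UCRL).** In epoch $k$:
>
> 1. If $k>1$, obtain $\mathcal S_k$ by running Algorithm 1 on epoch $k-1$.
> 2. Run extended value iteration until its usual stopping rule holds, giving $h_k:\mathcal S_k\to\mathbb R$ and $\rho_k$ with
> $$\rho_k-t_k^{-1/2}\le\mathcal L_kh_k-h_k\le\rho_k.\tag{4}$$
> 3. Follow the maximizing policy $\pi_k$, with ties broken in favor of actions without samples, until some within-epoch count $\nu_k(s,a)$ reaches $N_k(s,a)$.

We need confidence bounds on the two fixed partitions only.

**Lemma 3.** *With probability at least $1-\delta/4$, whenever $\mathcal S_k$ is valid and $t_k\ge Y$, every pair $(s,a)$ satisfies*
$$|\hat r-\bar r|\le d_r,\qquad \|\hat p-p\|_{\mathcal Z}\le\sqrt{\frac{28|\mathcal Z|\log(2At_k/\delta)}{N_k(s,a)}}\quad\text{for }\mathcal Z\in\{\mathcal X,\mathcal Y\}.$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and put $N_1=(A\tau\Lambda/\mu)^c$ for a large enough universal constant $c$. Run SL-UCRL for any number $N$ of steps, with $C,N_0$ as in Lemma 1 and $N_0\ge N_1$. With probability at least $1-\delta$,*
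$$\mathrm{Reg}_N\le84\sum_{k=1}^KD_{\mathcal S_k}\sqrt{S_k\log\frac{t_k}{\delta}}\sum_{s\in\mathcal S_k,\,a}\frac{\nu_k(s,a)}{\sqrt{N_k(s,a)}},\tag{5}$$
*where $K$ is the number of epochs. If $N\ge N_1$, every $D_{\mathcal S_k}$ may be replaced by $D_{\mathcal X}$, and the condition $N_0\ge N_1$ may be dropped.*

**Remark.** Inequality (5) is the theorem of ALA, with $t_k$ for their time index $N^{(k)}$. Their statement suppresses the universal constant that appears in their proof, and it does not fix $C$ or $N_0$. Our values are polynomial in the problem parameters. However, $N_1$ involves higher powers than the sample size in their Appendix A, and it depends on $1/\mu\ge Y$. We do not reprove their separate corollary on clustering times.

**Learned partitions.** Appendix F of ALA proves an $\ell_1$ bound for a fixed partition and then applies it to the learned one. That inference is not valid in general. Given $n\le Y/2$ uniform samples from $\mathcal Y$, the two-cell partition into seen and unseen observations has $\ell_1$ error at least 1. Our proof makes no such step, and $N_1$ enters only to absorb the second-order term that replaces it.

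## 5. Conclusion

The regret bound of SL-UCRL follows from a tensor identity, a Bellman inequality on hidden states, and one martingale bound. For $N\ge N_1$, the planning argument applies to any rule that merges only observations of the same hidden state. In particular, rare unclustered observations do not inflate the diameter in the leading term, a possibility that ALA left open. We have not tried to optimize $N_1$.

## Appendix A. Proof of Lemma 1

Tensors carry the Frobenius norm. Matrices carry the Frobenius norm in (6) and the spectral norm afterwards.

**Averages within an epoch.** Condition on the history at the start of an epoch, and imagine its policy running forever. The consecutive observation triples $z_1,z_2,\dots$ form a Markov chain with some kernel $Q$. For a vector-valued $f$ with $\|f\|\le1$ and stationary mean $\bar f$, put $\phi=\sum_{j\ge0}(Q^jf-\bar f)$.

The first three terms have norm at most 2. For $j\ge3$, the triple $j$ steps ahead is generated from its first hidden state, whose law is a fixed mixture of the rows of $T_\pi^{j-3}$. Hence $\|\phi\|\le\tau$. Since $f-\bar f=\phi-Q\phi$,
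$$\sum_{j\le m}(f(z_j)-\bar f)=\phi(z_1)-\phi(z_{m+1})+\sum_{j\le m}\big(\phi(z_{j+1})-Q\phi(z_j)\big).$$
Apply (2) with $b=2\tau$ and $\eta=\delta/(24AN^2)$. As $\log(2/\eta)\le4\Lambda$, this gives
$$\Big\|\sum_{j\le m}f(z_j)-m\bar f\Big\|\le8\tau\sqrt{m\Lambda}.\tag{6}$$

We use $5A+1$ functions $f$. One is the one-hot vector $e_2$ of the middle cell. The others are the indicator of each middle action multiplied by $1$, $e_1\otimes e_2$, $e_1\otimes e_3$, $e_2\otimes e_3$ or $e_1\otimes e_2\otimes e_3$. By a union bound, with probability at least $1-\delta/4$, (6) holds for all of them, all epochs and all $m\le N$. Work on this event.

Suppose an action or cell of stationary probability $\alpha>0$ occurs $n$ times in the middle of the first $m$ triples. Then
$$m\alpha\le n+8\tau\sqrt{m\Lambda}\le n+m\alpha/2+32\tau^2\Lambda/\alpha,$$
so
$$m\le2n/\alpha+64\tau^2\Lambda/\alpha^2.\tag{7}$$
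For an action with $n\ge N_0$, this gives $m\le3n/\sigma$. Apply (6) both to a moment and to the count $n$. Every empirical moment in step 1 then has error at most
$$\frac{16\tau\sqrt{m\Lambda}}{n}\le\epsilon:=28\tau\sqrt{\frac{\Lambda}{\sigma n}}.$$

Below, $O(\cdot)$ hides a universal constant times a fixed power of $1/\sigma$. For large enough $c$, we have $\epsilon<n^{-1/4}<\sigma/2$, and each $O(\epsilon)$ term below is less than $\sigma/2$. Also $J\le\sigma^{-2}$, since $K_{23}$ has Frobenius norm at most 1.

**Rank recovery and whitening.** By Weyl's inequality, singular values move by at most $\epsilon$, so step 2 finds the true ranks. If the action is not skipped, then $\hat J=J$ and (3) holds.

The truncated $\hat K_{13}$ is within $2\epsilon$ of $K_{13}$, and its pseudoinverse has norm at most $2/\sigma$. Any two matrices of the same size satisfy (Wedin, 1973)
$$\|F^\dagger-G^\dagger\|\le3\max(\|F^\dagger\|,\|G^\dagger\|)^2\,\|F-G\|.$$
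Hence $\hat M_2=M_2+O(\epsilon)$ and $\hat M_3=M_3+O(\epsilon)$. It follows that $\|\hat W\|\le\sqrt{2/\sigma}$ and $\hat W^\top M_2\hat W=I+O(\epsilon)$. Therefore
$$W:=\hat W(\hat W^\top M_2\hat W)^{-1/2}=\hat W+O(\epsilon),\qquad W^\top M_2W=I.$$

The last equation says that the $J$ vectors $\theta_x=\sqrt{\omega_x}\,W^\top v_x$ form an orthonormal basis of $\mathbb R^J$. With $\lambda_x=\omega_x^{-1/2}$, we get
$$H:=M_3(W,W,W)=\sum_x\lambda_x\theta_x^{\otimes3}=\hat H+O(\epsilon),\qquad v_x=M_2W\lambda_x\theta_x.\tag{8}$$
In particular, $\lambda_x\le\|H\|=O(1)$.

**Comparing the decompositions.** Let $H'=\sum_i\hat\lambda_i\hat\theta_i^{\otimes3}$. Since $H$ is a candidate in step 5, $\|H-H'\|\le2\|H-\hat H\|=O(\epsilon)$. Orthonormality of the two bases gives
$$(H-H')(\theta_x,\hat\theta_i,\cdot)=\langle\theta_x,\hat\theta_i\rangle\,(\lambda_x\theta_x-\hat\lambda_i\hat\theta_i).\tag{9}$$
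For each $i$, some $x$ has $|\langle\theta_x,\hat\theta_i\rangle|\ge J^{-1/2}$. For this $x$, (9) gives $\hat\lambda_i\hat\theta_i=\lambda_x\theta_x+O(\epsilon)$. By (8), $\hat v_i=v_x+O(\epsilon)$, and this error is less than $C\sqrt{\Lambda/n}$ for large enough $c$. ∎

**Remark (the power method).** The solver enters only through the estimate $\hat\lambda_i\hat\theta_i=\lambda_x\theta_x+O(\epsilon)$. If step 5 is implemented by the robust tensor power method, its published guarantee supplies this estimate (Anandkumar et al., 2014, Theorem 5.1). That theorem assumes a symmetric error of operator norm $\epsilon'\le c_1\min_x\lambda_x/J$, with $c_1$ universal. With enough restarts and iterations it gives $|\hat\lambda_i-\lambda_x|\le5\epsilon'$ and $\|\hat\theta_i-\theta_x\|\le8\epsilon'/\lambda_x$, up to a permutation, with probability $1-\eta$.

Its hypothesis holds by (8) for large enough $c$. Taking $\eta=\delta/(4AN)$ per call adds failure probability $\delta/4$, which Appendix B leaves unused. So Theorem 4 also holds for this implementation.

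## Appendix B. Proof of Theorem 4

Work on the events of Appendix A and Lemma 3. Call the run *long* if $N\ge N_1$ and *short* otherwise. Let $\mathcal Z=\mathcal X$ for a long run and $\mathcal Z=\mathcal Y$ for a short run, and put $D=D_{\mathcal Z}$. A short run has no merges, because $N<N_0$. In both cases, therefore, $\mathcal S_k$ refines $\mathcal Z$ and $D\le D_{\mathcal S_k}$.

For $y\in s\in\mathcal S_k$, define
$$\beta_k(y)=\sqrt{\frac{S_k\log(t_k/\delta)}{N_k(s,\pi_k(s))}},\qquad m_k=\min_sN_k(s,\pi_k(s)),\qquad\varepsilon_k=10\sqrt{\frac{Y\Lambda}{m_k}}.$$
Let $\xi_k=10D\varepsilon_k^2/\mu^2$ for a long run and $\xi_k=0$ for a short run. Let $B=\sum_t\beta_{k(t)}(y_t)$, where $k(t)$ is the epoch containing $t$. This is the sum in (5) without the diameters, so it suffices to prove $\mathrm{Reg}_N\le84DB$.

### B.1 One step

We claim that in each epoch, one of $g_k=0$ and $g_k=h_k$ satisfies $\mathrm{sp}(g_k)\le7D$ and
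$$\rho^*+g_k(y)\le\bar r+pg_k+41D\beta_k(y)+\xi_k\quad\text{for all }y,\tag{10}$$
where $\bar r$ and $p$ are evaluated at $(y,\pi_k(y))$.

**Trivial epochs.** The choice $g_k=0$ works whenever $41D\beta_k+\xi_k\ge1$. This covers three cases.

- If $t_k\le A$, every cell has an action without samples. Such an action attains the maximum in $\mathcal L_k$, so $\pi_k$ plays one, and $\beta_k\ge\sqrt{\log2}$.
- If the run is short and $t_k\le Y$, then $N_k\le Y=S_k$, and again $\beta_k\ge\sqrt{\log2}$.
- If the run is long and $\varepsilon_k>\mu/2$, then $\xi_k\ge1$. This includes all epochs of a long run with $t_k\le Y$.

In any other epoch $t_k>\max(A,Y)$, so $2YAt_k/\delta\le(t_k/\delta)^3$. At the actions chosen by $\pi_k$, it follows that
$$d_r,d_p\le10\beta_k\le\varepsilon_k,\qquad t_k^{-1/2}\le\beta_k.$$

**Optimism and span.** Write $h_k=w+u$, where $w(y)$ is the minimum of $h_k$ over the cell of $\mathcal Z$ containing $y$. Thus $u\ge0$, and $u$ vanishes somewhere in every cell of $\mathcal Z$.

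Fix any $(s,a)$. Rescale $\hat p$ inside each cell of $\mathcal Z$ so that the cell has its true mass, placing the mass arbitrarily if $\hat p$ gives the cell none. By Lemma 3 and $|\mathcal Z|\le S_k$, the resulting distribution $q$ satisfies
$$\|q-\hat p\|_{\mathcal S_k}=\|p-\hat p\|_{\mathcal Z}\le d_p,\qquad qh_k\ge qw=pw.$$
So (4) gives $\rho_k+h_k(s)\ge\bar r+pw$. The right side is constant on each cell of $\mathcal Z$. Minimizing over that cell gives
$$\rho_k+w(y)\ge\bar r(x_y,a)+p(\cdot|y,a)\,w\quad\text{for all }y,a.\tag{11}$$

Averaging (11) along an optimal policy shows that $\rho_k\ge\rho^*$. Evaluating (4) at a maximizer of $h_k$ shows that $\rho_k\le2$. By (11), $w$ therefore increases by at most 2 per step in expectation, under any policy. Optional stopping along a fastest route between two cells of $\mathcal Z$ gives $\mathrm{sp}(w)\le2D$.

**The remainder.** Let $U=\max u$, and let $\tilde p$ be the maximizing distribution for the action $\pi_k(y)$. Lemma 3 gives $\|\tilde p-p\|_{\mathcal Z}\le2d_p$. Its bound on $\mathcal Y$ gives $\|\tilde p-p\|_{\mathcal S_k}\le2\varepsilon_k$. Applying (1) separately to $w$ and $u$,
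$$(\tilde p-p)h_k\le2Dd_p+\varepsilon_kU.$$
Since $t_k^{-1/2}+2d_r+2Dd_p\le41D\beta_k$, the left inequality in (4) yields
$$\rho_k+h_k(y)\le\bar r+ph_k+41D\beta_k(y)+\varepsilon_kU.\tag{12}$$
In a short run $U=0$, and the claim follows.

In a long run, every hidden state emits a zero of $u$ with probability at least $\mu$. Hence $pu\le(1-\mu)U$. Subtracting (11) from (12) at a maximizer of $u$ gives
$$U\le(1-\mu)U+5D\varepsilon_k+\varepsilon_kU.$$
As $\varepsilon_k\le\mu/2$, we obtain $U\le10D\varepsilon_k/\mu\le5D$. Thus $\mathrm{sp}(h_k)\le7D$ and $\varepsilon_kU\le\xi_k$, and (12) proves the claim.

### B.2 Summing over time

On every sample path, define $g_k=h_k$ if $h_k$ has span at most $7D$ and satisfies (10), and $g_k=0$ otherwise. Then $g_k$ is determined at time $t_k$ and always has span at most $7D$.

Let $\bar r_t$ and $p_t$ be the true mean reward and next-observation law at time $t$. On our events, (10) gives, for $t$ in epoch $k$,
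$$\rho^*-r_t\le41D\beta_k(y_t)+\big[\bar r_t-r_t+p_tg_k-g_k(y_{t+1})\big]+\big[g_k(y_{t+1})-g_k(y_t)\big]+\xi_k.$$
The first term sums to $41DB$. For the others, note that $N_k\le N$ implies $B\ge\sqrt{N\log(1/\delta)}\ge0.8\sqrt N$.

**Martingale term.** The first bracket is a martingale difference bounded by $8D$. By (2), with probability at least $1-\delta/4$ its sum is at most $8D\sqrt{2N\log(8/\delta)}\le23DB$.

**Telescoping term.** The second bracket sums to at most $7DK$. A completed epoch has a pair with $\nu_k=N_k$, so it contributes at least $0.8$ to $B$. All epochs but possibly the last are completed, and the first always is. Hence $B\ge0.4K$ and $7DK\le18DB$.

**Second-order term.** This is present only in a long run. A cell attaining $m_k$ is visited at most $m_k$ times in epoch $k$. By (7), the length of that epoch satisfies
$$\ell_k\le2+\frac{2m_k}{\mu}+\frac{64\tau^2\Lambda}{\mu^2}\le\frac{68\tau^2\Lambda m_k}{\mu^2}.$$
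Each completed epoch doubles the number of samples of some pair $(y,a)$, or raises it from 0 to 1. So $K\le1+YA(1+\log_2N)\le2YA\Lambda$. The factor $m_k$ cancels in $\ell_k\xi_k$, and $Y\le1/\mu$. For large enough $c$, therefore,
$$\sum_k\ell_k\xi_k\le136000\,D\,\frac{Y^2A\tau^2\Lambda^3}{\mu^4}\le D\sqrt{N_1}\le D\sqrt N\le2DB.$$

Altogether, $\mathrm{Reg}_N\le(41+23+18+2)DB=84DB$, with failure probability at most $3\delta/4$. ∎

## Appendix C. Concentration inequalities for transitions and rewards

We prove Lemma 3. Fix $(y,a)$. Whether $t$ is a sample of $(y,a)$ is known before $r_t$ and $y_{t+1}$ are drawn. Consider the reward $r_t$, the one-hot vector of $x_{t+1}$, and the one-hot vector of $y_{t+1}$, each centered at its conditional mean. Along the successive samples, padded with zeros if they run out, these form three martingale difference sequences with norms at most $\sqrt2$. This holds whether or not the partitions are valid.

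Apply (2) to the first $n$ terms of each sequence, with $\eta=\delta/(24YAn^2)$. The total failure probability over the three sequences and all $y,a,n$ is less than $\delta/4$. When $n,Y\le t_k$, we have $2/\eta\le(2At_k/\delta)^4$. Each of the three averages then has Euclidean norm at most
$$\sqrt{16\log(2At_k/\delta)/n}.$$

If $\mathcal S_k$ is valid, all samples of $(y,a)$ before $t_k$ come from the hidden state $x_y$, because cells only grow. The three averages are then the errors of $\hat r$, of $\hat p$ on $\mathcal X$, and of $\hat p$ on $\mathcal Y$. Cauchy–Schwarz converts the last two to $\ell_1$ bounds at the cost of a factor $\sqrt{|\mathcal Z|}$. If there are no samples, the stated bounds exceed 2 and hold trivially. ∎
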